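# Sparse Approximation, Denoising, and Large Deterministic Frames

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fletcher, Rangan and Goyal found a critical signal-to-noise ratio (SNR) and a closed form for the mean squared error (MSE) of denoising by optimal sparse approximation. Their analysis concerns one-term signals and a random dictionary, and it leaves deterministic frames open. This paper determines the limiting MSE for *every* sequence of nearly tight frames of $M\gg N$ vectors in $\mathbb R^N$ with coherence $o(1/\log(M/N))$. The signal has on the order of $N/\log(M/N)$ randomly placed terms, whose magnitudes satisfy a spread condition. The limit is explicit, does not depend on the frame, and can be attained in polynomial time. For log-uniform magnitudes it is the formula of Fletcher, Rangan and Goyal, with a jump at the Shannon limit. A key step is that, on each such frame, matching pursuit approximates white noise at the distortion–rate bound. The order of the coherence condition is best possible.

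**Keywords:** best subset selection, coherence, entropy power, matching pursuit, tight frames, universality

## 1. INTRODUCTION

How much noise can be removed from a sparse signal depends on the dictionary. Exact answers are available mainly for random dictionaries, whereas dictionaries that are cheap to store and apply are highly structured. This paper gives an exact answer for a large deterministic class.

Let $\Phi=\{\varphi_i\}_{i=1}^M$ consist of unit vectors in $\mathbb R^N$, called *atoms*. We also write $\Phi$ for the matrix with these columns, and put
$$\Phi_k=\{\Phi c:\ c\text{ has at most }k\text{ nonzero entries}\}.$$

### 1.1. Denoising with a Fixed Frame

A signal $x\in\Phi_K$ with unit power per component is observed as $y=x+d$, where $d\sim\mathcal N(0,\sigma^2I_N)$. The SNR is $\gamma=1/\sigma^2$. We study
$$\hat x_{\rm SA}=\operatorname*{argmin}_{v\in\Phi_L}\|y-v\|, \tag{1}$$
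known in statistics as best subset selection. For $L=K$ it is the maximum likelihood estimate.

For $K=L=1$ and independent isotropic atoms, Fletcher, Rangan and Goyal [1] derived an approximation to $\mathbf E\|x-\hat x_{\rm SA}\|^2/(N\sigma^2)$ whose limit is
$$\frac{\gamma+\gamma_{\rm crit}}{1+\gamma_{\rm crit}}\quad\text{if }\gamma<\gamma_{\rm crit},\qquad\qquad 0\quad\text{if }\gamma>\gamma_{\rm crit}. \tag{2}$$
Just below the critical SNR, the estimator can thus nearly double the noise. They observed a transition numerically for Grassmannian packings, but could not characterize it for general sequences of frames. They also identified dependence among subspaces as the obstacle to taking $K>1$. We treat fixed frames and growing $K$ together.

### 1.2. Related Work

Three lines of work are closest to ours.

(a) *Approximation of noise.* Rate–distortion and volume arguments limit how well any dictionary can approximate white noise [2, 3]. Greedy methods attain the limit for suitably chosen exponentially large dictionaries [4] and for Gaussian dictionaries [5].

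(b) *Gaussian dictionaries.* Sparse superposition codes with geometrically decaying coefficients achieve capacity with efficient decoders [6, 7]. Sharp thresholds and Bayes-optimal errors at sublinear sparsity are given in Refs. 8 and 9. These proofs use the randomness of the dictionary.

(c) *Deterministic dictionaries.* For random supports, coherence of order $1/\log M$ gives conditioning and risk bounds up to sparsity $cN/\log M$, with a small constant $c$ and without sharp constants [10, 11]. Exact universality results are known for *convex* programs with $M$ proportional to $N$, including regularized least squares [12] and basis pursuit [13].

We know of no earlier exact risk formula for the nonconvex problem (1) with a deterministic redundant dictionary at this sparsity. Our proofs borrow the Shannon lower bound, as used in Ref. 2, and the successive cancellation order of Ref. 6.

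### 1.3. Preview of Results and Outline

Theorem 3.1 shows that every incoherent tight frame represents white noise as efficiently as a dictionary of its size can. Theorem 3.2, the main result, gives the exact MSE of (1). Theorem 3.3 determines which atoms are identifiable and matches the MSE in polynomial time. Corollary 3.4 recovers (2), and Proposition 3.5 shows that the coherence condition is sharp.

The argument never compares individual subspaces. The entropy of $y$ bounds the optimal residual from below, and matching pursuit bounds it from above. The bounds meet, and differentiation in the noise level then gives the MSE. Section 2 contains the part that holds for all dictionaries, and Section 3 states the results. Proofs are in the Appendix.

## 2. PRELIMINARY COMPUTATIONS

Logarithms are natural, and limits are taken as $N\to\infty$ with
$$\Lambda=\log(M/N)\to\infty .$$
The entropy power of a random vector $y\in\mathbb R^N$ with differential entropy $h(y)$ is $\mathrm{EP}(y)=e^{2h(y)/N}/(2\pi e)$.

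Subtracting $k$ atoms from $y$ removes at most about $k\Lambda$ nats. The following lemma turns this into a statement about correlation.

**LEMMA 2.1.** *Fix $C$. Let $k\le CN/\Lambda$, and let $y$ and $u\in\Phi_k$ be jointly distributed, with $h(y)$ finite and $\mathbf E\|y\|^2,\mathbf E\|u\|^2\le CN$. Then $(y,u)$ can be coupled with $g\sim\mathcal N(0,I_N)$ so that*
$$\frac1N\mathbf E\langle y-u,g\rangle\ge\sqrt{\mathrm{EP}(y)}\;e^{-k\Lambda/N}-o(1),$$
*uniformly in $k$, $y$, $u$ and $\Phi$.*

Taking $u$ to be a nearest point and applying Cauchy–Schwarz gives the Shannon lower bound
$$\frac1N\mathbf E\operatorname{dist}^2(y,\Phi_k)\ge \mathrm{EP}(y)\,e^{-2k\Lambda/N}-o(1). \tag{3}$$
For incoherent tight frames, the same lemma will also give an upper bound.

## 3. ANALYSIS FOR INCOHERENT TIGHT FRAMES

### 3.1. Modeling Assumptions

(a) *Dictionary.* $\Phi$ is deterministic. With $\rho_{ij}=\langle\varphi_i,\varphi_j\rangle$ and coherence $\mu=\max_{i\ne j}|\rho_{ij}|$,
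$$\mu\Lambda\to0,\qquad \bar v:=\frac N{M^2}\sum_{i,j}\rho_{ij}^2\to1. \tag{4}$$
Always $\bar v\ge1$, with equality exactly for tight frames.

(b) *Sparsity.* $K\Lambda/N\to R$ and $L\Lambda/N\to\hat R$, where $R,\hat R\in(0,\infty)$.

(c) *Signal.* With $\kappa=\sqrt{N/K}$,
$$x=\kappa\sum_{k=1}^K A_k\varphi_{i_k}.$$
The $i_k$ are uniform on $\{1,\dots,M\}$. The $A_k$ are copies of a fixed symmetric variable $A$ with $\mathbf EA^2=1$. These variables and $d$ are mutually independent.

(d) *Spread.* $\log|A|$ has a density bounded by $1/R$.

Since $\bar v\ge 1$ forces $\mu^2\ge(1-o(1))/N$, we have $\Lambda=o(\sqrt N)$ and $K\to\infty$. Also $\log\binom MK=(R+o(1))N$, so $R$ is the information rate of the support.

Define
$$q(t)=\Pr(|A|>t),\qquad w(t)=\mathbf E[A^2;|A|\le t],\qquad G(t)=\frac{t^2}{2R}-w(t).$$
The function $G$ is continuous, with $G(0)=0$ and $G(\infty)=\infty$. If $f$ is the density of $|A|$, then $G'(t)=t(1/R-tf(t))$. Thus (d) says that $G$ is nondecreasing.

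We call $\sigma$ *noncritical* if $\Pr(G(|A|)=\sigma^2)=0$. This excludes at most countably many values.

### 3.2. Approximation of Noise

Matching pursuit [14] repeatedly subtracts from the residual its projection on a most correlated atom.

**THEOREM 3.1.** *Assume (4), and let $k\Lambda/N\to\bar R<\infty$. Let $z$ have finite entropy and $\mathbf E\|z\|^2=O(N)$. Let $e$ be any random vector with $\mathbf E\|e\|^2=o(N)$. After $k$ steps on input $z+e$, the matching pursuit residual satisfies*
$$\frac1N\mathbf E\|r_k\|^2\le\frac1N\mathbf E\|z\|^2-\mathrm{EP}(z)\,\bigl(1-e^{-2\bar R}\bigr)+o(1).$$
*In particular, for $z\sim\mathcal N(0,I_N)$, matching pursuit and optimal $k$-term approximation both have limiting distortion $e^{-2\bar R}$.*

The low-SNR constant $g_{K,M}$ of Ref. 1, the fraction of pure noise retained by the estimator, therefore tends to $1-e^{-2R}$. By (3), no dictionary of the same size retains more.

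### 3.3. Analyses of MSE and Atom Selection

**THEOREM 3.2.** *Assume (a)–(d), and let $\sigma>0$ be noncritical. Put*
$$t_0=\min\{t\ge0:\ G(t)\ge\sigma^2,\ Rq(t)\le\hat R\},\qquad \beta=e^{-2(\hat R-Rq(t_0))}.$$
*Then, in $L^1$,*
$$\frac{\|y-\hat x_{\rm SA}\|^2}{N}\to\beta\bigl(\sigma^2+w(t_0)\bigr),\qquad
\frac{\|x-\hat x_{\rm SA}\|^2}{N\sigma^2}\to1-\beta+\beta\gamma\,w(t_0). \tag{5}$$
*The same limits hold for every $\hat x\in\Phi_L$ with $\mathbf E\|y-\hat x\|^2\le\mathbf E\|y-\hat x_{\rm SA}\|^2+o(N)$.*

**Remarks:**

(i) The estimator performs as if it kept the terms with $|A_k|>t_0$ and spent its remaining atoms compressing everything else as white noise. It amplifies the noise exactly when $\gamma w(t_0)>1$.

(ii) The limits persist if $x$ is replaced by any $x'$ independent of $d$ with $\mathbf E\|x-x'\|^2=o(N)$, because distances to $\Phi_L$ then change by $o(\sqrt N)$ in $L^2$. One may therefore use distinct indices, or normalize to $\|x\|^2=N$.

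(iii) For atomless $A$, the proof uses (d) only through $G(u)\le G(t_0)\le G(u')$ for $u\le t_0\le u'$. For Gaussian coefficients, this holds at every rate $R$ once the SNR is low enough.

**THEOREM 3.3.** *Under the same assumptions, let $t_*=\min\{t:G(t)\ge\sigma^2\}$.*

(a) *For any rule that selects $O(K)$ atoms from $y$, the expected number of $k$ with $|A_k|\le t_*$ and $i_k$ selected is $o(K)$.*

(b) *A polynomial-time algorithm selects a set that differs from $\{i_k:|A_k|>t_*\}$ in $o_P(K)$ elements.*

(c) *A polynomial-time algorithm returns $\hat x\in\Phi_L$ with the limits (5).*

*The algorithms have deterministic tuning parameters, which may depend on $\Phi$, $K$, $L$, $\sigma$ and the law of $A$.*

In particular, if $q(t_*)<1$, then (1) selects the wrong support with probability tending to one.

### 3.4. Examples and the Critical SNR

Condition (4) holds whenever $M/N\to\infty$, $M$ is polynomial in $N$, and $\mu\le N^{-1/2}$, since then $\bar v\le1+N/M$. This covers equiangular tight frames and unions of mutually unbiased bases. When $N$ is a power of 4, Kerdock sets provide $N/2+1$ such bases [15]. So (4) also covers *all optimal Grassmannian line packings* with $N\ll M\le N^2/2$ in these dimensions. Isotropic random frames satisfy (4) in probability when $\log^3M=o(N)$.

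Condition (d) holds for Gaussian coefficients when $R\le\sqrt{\pi e/2}\approx2.07$, and for Laplacian coefficients when $R\le e$. In both cases every $\sigma$ is noncritical. For comparison, noiseless basis pursuit with a Gaussian dictionary stops at $R=1/2$ [16].

The extreme case of (d) gives a jump.

**COROLLARY 3.4.** *Assume (a)–(c) with $L=K$, and let $\log|A|$ be uniform on an interval of length $R$. Then the normalized MSE tends to (2), with $\gamma_{\rm crit}=e^{2R}-1$.*

Indeed, $|A|$ has support $[a,ae^R]$ with $a^2=2R/\gamma_{\rm crit}$, and there $w(t)=(t^2-a^2)/(2R)$. Hence $G=1/\gamma_{\rm crit}$ on the support. At $t_0$, the triple $(q,w,\beta)$ equals $(1,0,1)$ if $\gamma>\gamma_{\rm crit}$, and $(0,1,e^{-2R})$ if $\gamma<\gamma_{\rm crit}$.

This $\gamma_{\rm crit}$ is the limit of the critical SNR defined in Ref. 1, and it solves $R=\frac12\log(1+\gamma)$.

### 3.5. Sharpness of the Coherence Condition

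**PROPOSITION 3.5.** *Fix $R$ and the coefficient law of Corollary 3.4. For every sufficiently small $c>0$, there are frames with $\bar v\to1$ and $\mu\Lambda\to c$, and an SNR $\gamma>e^{2R}-1$, at which the per-component MSE of every estimator is bounded away from zero.*

The other half of (4) is needed too. Embed frames satisfying (4) in a subspace of dimension $(1-\epsilon)N$. Then $\bar v\to1/(1-\epsilon)$, and the white-noise distortion becomes $\epsilon+(1-\epsilon)e^{-2R/(1-\epsilon)}>e^{-2R}$.

## 4. COMMENTS AND CONCLUSIONS

The critical SNR and the noise amplification found in Ref. 1 do not require a random dictionary. Two conditions on the Gram matrix, both easily checked, determine the limiting MSE of optimal sparse approximation as a function of SNR and fitted model size.

Two questions remain. First, assumption (d) excludes concentrated magnitudes, such as $|A|=1$. The equation $G(t)=\sigma^2$ is the stationarity condition for $Rq(t)+\frac12\log(1+\gamma w(t))$, the potential obtained for Gaussian dictionaries in Ref. 9. We do not know whether (4) determines the MSE when that potential has competing minima. Second, Theorem 3.3 identifies the recoverable atoms, but we have not shown that the exact minimizer in (1) uses nearly all of them.

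## APPENDIX A. PROOFS

### A.1. Proof of Lemma 2.1

Fix an orthonormal basis for the span of each $k$-set of atoms. Choose such a span containing $u$, and round the coordinates of $u$ to integers. The result $\tilde u$ satisfies $\|u-\tilde u\|^2\le k/4$.

A random $n\in\mathbb Z^k$ has entropy at most $\frac k2\log\bigl(2\pi e(\mathbf E\|n\|^2/k+1/12)\bigr)$. Since $k=o(N)$,
$$H(\tilde u)\le\log\binom Mk+O\bigl(k\log(eN/k)\bigr)\le k\Lambda+o(N).$$
For $r=y-\tilde u$ we get $h(r)\ge h(y\mid\tilde u)\ge h(y)-H(\tilde u)$. Thus
$$\mathrm{EP}(r)\ge\mathrm{EP}(y)\,e^{-2k\Lambda/N-o(1)}.$$

Talagrand's inequality [17] states that any $\xi$ can be coupled with a standard Gaussian $g$ so that $\mathbf E\|\xi-g\|^2\le2D(\xi\|g)$, where $D$ is the relative entropy of the laws. For $\xi=r/\sqrt{\mathrm{EP}(r)}$, the right side equals $\mathbf E\|\xi\|^2-N$. Expanding the square gives $\mathbf E\langle r,g\rangle\ge N\sqrt{\mathrm{EP}(r)}$.

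Extend the coupling to $(y,u)$. Replacing $\tilde u$ by $u$ costs at most $\sqrt{kN}/2=o(N)$. As $\mathrm{EP}(y)\le C$, the lemma follows. ∎

### A.2. Proof of Theorem 3.1

We first show that white noise has an approximate expansion of small $\ell^1$ norm.

**LEMMA A.1.** *Under (4), there is a map $c:\mathbb R^N\to\mathbb R^M$ such that, for $g\sim\mathcal N(0,I_N)$,*
$$\sup_g\|c(g)\|_1\le(1+o(1))\frac N{\sqrt{2\Lambda}},\qquad\mathbf E\|g-\Phi c(g)\|^2=o(N).$$

*Proof.* Let $\theta=\sqrt{2\Lambda}-1$ and $f(u)=\operatorname{sign}(u)1_{\{|u|>\theta\}}$. For standard normal $Z$, put
$$m=\mathbf E[Zf(Z)]=\sqrt{2/\pi}\,e^{-\theta^2/2}.$$
Then $Mm/N\to\infty$. Define $b_i=\frac N{Mm}f(\langle\varphi_i,g\rangle)$, so that $\mathbf E\langle\Phi b,g\rangle=N$.

Let $\Gamma(\rho)=\mathbf E[f(Z)f(Z')]$ for standard normals with correlation $\rho$. The $\rho$-derivative of $\Pr(Z>a,Z'>a')$ is the joint density at $(a,a')$ [18]. Therefore
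$$\Gamma'(\rho)=\frac{e^{-\theta^2/(1+\rho)}+e^{-\theta^2/(1-\rho)}}{\pi\sqrt{1-\rho^2}}=(1+o(1))\,m^2$$
uniformly for $|\rho|\le\mu$, because $\theta^2\mu\to0$. Also $\Gamma(0)=0$ and $\Gamma(1)\le m/\theta$. Hence
$$\mathbf E\|\Phi b\|^2=\Bigl(\frac N{Mm}\Bigr)^2\sum_{i,j}\rho_{ij}\Gamma(\rho_{ij})\le(1+o(1))N\bar v+\frac{N^2}{Mm\theta}=N+o(N).$$
It follows that $\mathbf E\|g-\Phi b\|^2=o(N)$.

Now $\theta\|b\|_1\le\langle\Phi b,g\rangle$, and $\langle\Phi b,g\rangle/N\to1$ in probability. Choose $\epsilon_N\to0$ so that $\langle\Phi b,g\rangle\le(1+\epsilon_N)N$ with probability tending to one. Set $c=b$ on this event and $c=0$ otherwise. This adds $o(N)$ to the error. ∎

For $j<k$, write $r_j=z+e-u_j$, where $u_j\in\Phi_j$ and $\|r_j\|\le\|z+e\|$. Apply Lemma 2.1 to $(z,u_j)$, and then Lemma A.1 to the resulting $g$:
$$N\sqrt{\mathrm{EP}(z)}\,e^{-j\Lambda/N}-o(N)\le\mathbf E\langle r_j,g\rangle\le(1+o(1))\frac N{\sqrt{2\Lambda}}\mathbf E\|\Phi^Tr_j\|_\infty+o(N).$$
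So, uniformly in $j$,
$$\mathbf E\|r_j\|^2-\mathbf E\|r_{j+1}\|^2=\mathbf E\|\Phi^Tr_j\|_\infty^2\ge2\Lambda\bigl(\mathrm{EP}(z)e^{-2j\Lambda/N}-o(1)\bigr).$$
Summing over $j<k$ proves the inequality. For white noise, (3) is the matching lower bound. ∎

### A.3. Entropy of the Observation

Write $\psi_k=\operatorname{sign}(A_k)\varphi_{i_k}$, $X_k=\kappa|A_k|\psi_k$ and $x_{>t}=\sum_{|A_k|>t}X_k$. Note that $\Lambda=(R+o(1))\kappa^2$. Independence of the signs gives
$$\mathbf E\Bigl\|\sum_kc_k\psi_k\Bigr\|^2=\mathbf E\sum_kc_k^2 \tag{6}$$
whenever the $c_k$ depend only on magnitudes and positions. The off-diagonal part of $\|x_{>t}\|^2$ has second moment at most $2N\bar v$. Thus $\|x_{>t}\|^2/N\to1-w(t)$ in $L^1$, and $\|y\|^2/N$ is uniformly integrable.

Let $S=\frac NM\Phi\Phi^T$ and $v_i=\varphi_i^TS\varphi_i=\frac NM\sum_j\rho_{ij}^2$. Since $\operatorname{tr}S=N$ and $\operatorname{tr}S^2=N\bar v$,
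$$\frac1M\sum_i|v_i-1|\le\frac1N\operatorname{tr}(|S-I|S)\le\sqrt{(\bar v-1)\bar v}\to0.$$
So there is $\eta_N\to0$ such that all but $o(M)$ atoms have $v_i\le1+\eta_N$. Call these atoms, and their negatives, *regular*.

From now on $g$ is standard Gaussian and independent of the signal. For $s>0$ and deterministic $0\le c_j\le\bar c$, put
$$W_i=\sqrt s\,\langle\varphi_i,g\rangle+\sum_{j:\,i_j\ne i}c_j\langle\varphi_i,\psi_j\rangle.$$
Independence, symmetry and $\cosh u\le1+\frac{u^2}2\cosh u$ give, for regular $\varphi_i$,
$$\mathbf Ee^{\lambda W_i}\le\exp\Bigl\{\frac{\lambda^2}2(1+\eta_N)\cosh(\lambda\bar c\mu)\Bigl(s+\frac1N\sum_jc_j^2\Bigr)\Bigr\}. \tag{7}$$

**LEMMA A.2.** *Assume (a)–(c). For $s>0$ and $t\in(0,\infty]$, let $z=\sqrt s\,g+x-x_{>t}$. Then*
$$\liminf\frac12\log\frac{\mathrm{EP}(z)}s\ge\mathbf E[m_s(|A|);|A|\le t],\qquad m_s(u)=\min\Bigl\{R,\frac{u^2}{2(s+w(u))}\Bigr\}.$$

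*Proof.* Condition on the magnitudes, which cannot increase entropy on average, and relabel them $a_1\ge\dots\ge a_K$. Put
$$Y_k=\sqrt s\,g+\sum_{j\ge k}X_j,\qquad\tau_k^2=s+\frac1K\sum_{j\ge k}a_j^2.$$
Conditionally, $h(z)-h(\sqrt s\,g)$ is the sum over $a_k\le t$ of
$$I_k=h(Y_k)-h(Y_{k+1})=I(\psi_k;Y_k)\ge0.$$

Fix $0<\delta<B$ and consider $k$ with $\delta\le a_k\le B$. The following estimates are uniform in such $k$ and in the magnitudes. Let $\theta=\kappa a_k-\sqrt\kappa$, and define the event
$$\mathcal E=\{(\psi,Y):\ \psi\text{ is regular and }\langle\psi,Y\rangle\ge\theta\}.$$

Under the joint law $P$ of $(\psi_k,Y_k)$, the inner product has mean $\kappa a_k$ and variance at most $s+B^2\bar v$. Hence $P(\mathcal E)\to1$.

Under the product $Q$ of the marginals, the atom underlying $\psi$ occurs in $Y_k$ with probability at most $K/M\le e^{-\Lambda}$. Otherwise the inner product is $\pm W_i$. Apply (7) with $\lambda=\theta/\tau_k^2$ and $\bar c=\kappa B$. Since $\lambda\bar c\mu=O(\Lambda\mu)\to0$,
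$$Q(\mathcal E)\le e^{-\Lambda}+e^{-(1-o(1))\theta^2/(2\tau_k^2)}.$$

By data processing,
$$I_k\ge P(\mathcal E)\log\frac1{Q(\mathcal E)}-\log2\ge\frac NK\Bigl(\min\Bigl\{R,\frac{a_k^2}{2\tau_k^2}\Bigr\}-o(1)\Bigr). \tag{8}$$
Sum over $k$ and average over the magnitudes. For a uniformly chosen $k$, the law of large numbers gives $\tau_k^2-s-w(a_k)\to0$ in probability. Bounded convergence, followed by $\delta\to0$ and $B\to\infty$, finishes the proof. ∎

### A.4. Proof of Theorem 3.2

Write $q_0=q(t_0)$, $w_0=w(t_0)$, $s_0=G(t_0)$ and $D_0=\beta(\sigma^2+w_0)$. By continuity and the minimality of $t_0$, there are two cases:

- **Case I:** $s_0=\sigma^2$.
- **Case II:** $s_0>\sigma^2$ and $\beta=1$.

Since $G$ is nondecreasing, $m_{s_0}(u)$ equals $u^2/(2(s_0+w(u)))$ for $u\le t_0$, and equals $R$ for $u>t_0$. Because $w$ is continuous,
$$\mathbf E[m_{s_0}(|A|);|A|\le t_0]=\int_0^{w_0}\frac{d\omega}{2(s_0+\omega)}=\frac12\log\frac{s_0+w_0}{s_0}. \tag{9}$$

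*Step 1: Upper bound on the residual.* The vector $z=y-x_{>t_0}$ has $\mathbf E\|z\|^2=N(\sigma^2+w_0)$. Run $k=(L-\lceil Kq_0\rceil)_+$ steps of matching pursuit on it. In Case I, Lemma A.2 and (9) give $\mathrm{EP}(z)\ge\sigma^2+w_0-o(1)$. Theorem 3.1 then bounds the expected squared residual by $ND_0+o(N)$. In Case II that bound is immediate.

Adding $x_{>t_0}$ to the approximation gives at most $L+o_P(K)$ terms. Discard the excess from $x_{>t_0}$, in order of index. By (6) and uniform integrability, the discarded part has expected energy $o(N)$. Thus
$$\limsup\frac1N\mathbf E\operatorname{dist}^2(y,\Phi_L)\le D_0. \tag{10}$$

*Step 2: Lower bound at nearby noise levels.* Put
$$y_v=x+\sqrt v\,g,\qquad J(s)=\mathbf E\,m_s(|A|),\qquad F(s)=s\,e^{2J(s)-2\hat R}.$$
Let $L'=L+o(K)$. Adding independent noise of variance $s-v$ increases the expected squared distance to $\Phi_{L'}$ by at most $N(s-v)$. So (3) and Lemma A.2 give, for all $s\ge v>0$,
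$$\liminf\frac1N\mathbf E\operatorname{dist}^2(y_v,\Phi_{L'})\ge F(s)-(s-v). \tag{11}$$
By (9), $F(s_0)=\beta(s_0+w_0)$. For $v$ near $\sigma^2$, let $\ell(v)$ be the right side of (11), with $s=v$ in Case I and $s=s_0$ in Case II. We claim that
$$\ell(\sigma^2)=D_0,\qquad\ell'(\sigma^2)=\beta. \tag{12}$$

In Case II this holds because $\ell(v)=v+w_0$. In Case I, noncriticality says that the two entries defining $m_{s_0}(|A|)$ are almost surely unequal. Dominated convergence then gives
$$2J'(s_0)=-\int_0^{w_0}\frac{d\omega}{(s_0+\omega)^2}=\frac1{s_0+w_0}-\frac1{s_0}.$$
Hence $F'(s_0)=F(s_0)/(s_0+w_0)=\beta$.

*Step 3: The lower bound holds in probability.* Let
$$f(X_1,\dots,X_K)=\frac1N\mathbf E_g\operatorname{dist}^2(y_v,\Phi_L).$$
Suppose that $\Pr(f\le\ell(v)-\epsilon)\ge\epsilon$ along a subsequence. Apply the bounded differences inequality [19] to the Hamming distance from this event. With probability tending to one, the event can be reached by changing at most $K^{2/3}$ of the $X_k$.

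Such a change moves $x$ by a combination of at most $2K^{2/3}$ atoms. So, with $L'=L+2\lceil K^{2/3}\rceil$, we have $\mathbf E_g\operatorname{dist}^2(y_v,\Phi_{L'})\le N(\ell(v)-\epsilon)$ with probability tending to one. By uniform integrability this contradicts (11).

Given the signal, the distance is $\sqrt v$-Lipschitz in $g$, so its variance is at most $v$. Therefore
$$\frac1N\operatorname{dist}^2(y_v,\Phi_L)\ge\ell(v)-o_P(1). \tag{13}$$

*Step 4: From residual to MSE.* Let $\hat x$ be any near-minimizer as in the theorem, and put $r=y-\hat x$. Together, (10) and (13) give $\|r\|^2/N\to D_0$ in $L^1$.

For small fixed $\epsilon$ of either sign, $\operatorname{dist}(x+(1+\epsilon)d,\Phi_L)\le\|r+\epsilon d\|$. Hence
$$\ell\bigl((1+\epsilon)^2\sigma^2\bigr)\le D_0+2\epsilon\frac{\langle r,d\rangle}N+\epsilon^2\sigma^2+o_P(1).$$
By (12), the left side is $D_0+2\epsilon\beta\sigma^2+o(\epsilon)$. Letting $\epsilon\to0$ from both sides shows that $\langle r,d\rangle/N\to\beta\sigma^2$ in probability.

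Finally $\hat x-x=d-r$, so
$$\frac{\|\hat x-x\|^2}N\to\sigma^2-2\beta\sigma^2+D_0=\sigma^2(1-\beta)+\beta w_0.$$
The bound $\|d-r\|^2\le2\|d\|^2+2\|r\|^2$ gives convergence in $L^1$. ∎

### A.5. Proof of Theorem 3.3

**Part (a).** Return to the proof of Lemma A.2 with $s=\sigma^2$ and $t=\infty$. By independence, $I_k=I(\psi_k;Y_k,X_1,\dots,X_{k-1})$, and the latter variables determine $y$.

Let $\mathcal E_1$ be the event that the atom underlying $\psi$ is selected, and let $\pi_k=P(\mathcal E_1)$. Then $Q(\mathcal E_1)=O(K/M)\le e^{-\Lambda}$ for large $N$. Apply data processing to the partition into $\mathcal E_1$, $\mathcal E\setminus\mathcal E_1$ and the rest. If $m_k$ denotes the minimum in (8), this gives
$$I_k\ge\frac NK\bigl(m_k+\pi_k(R-m_k)-o(1)\bigr).$$
Summing as before,
$$\frac12\log\frac{\mathrm{EP}(y)}{\sigma^2}\ge J(\sigma^2)+\frac1K\mathbf E\sum_{k:\ i_k\text{ selected}}\bigl(R-m_{\sigma^2}(|A_k|)\bigr)-o(1).$$

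For $L=K$ we are in Case I, so (3) and (10) bound the left side by $J(\sigma^2)+o(1)$. The normalized sum therefore tends to zero. Its terms are nonnegative, and $R-m_{\sigma^2}(|A|)>0$ almost surely on $\{|A|\le t_*\}$. This proves (a).

**Parts (b) and (c).** Call $t$ *reachable* if an algorithm returns $\tilde x$ with $\|\tilde x-x_{>t}\|=o_P(\sqrt N)$, using a set of atoms that differs from $\{i_k:|A_k|>t\}$ in $o_P(K)$ elements. We allow at most $N$ calls to the local search below, each stopped after $N$ moves, so the time is polynomial. Clearly $t=\infty$ is reachable. We show that
$$t\text{ reachable},\quad 0<t'<t,\quad t'^2>2R(\sigma^2+w(t))\quad\Longrightarrow\quad t'\text{ reachable}. \tag{14}$$

*Setup.* Let $\bar t=\min\{t,(\mu\Lambda)^{-1/2}\}$. Then
$$r=y-\tilde x=z+e,\qquad z=y-x_{>\bar t},\qquad\|e\|=o_P(\sqrt N).$$
Choose $b\to\infty$ with $b/\kappa\to0$ so slowly that $\|e\|=o_P(b\sqrt K)$. Fix $u\in[t',t)$, and put $\theta=\kappa u$.

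*Local search.* For a set $T$ of regular signed atoms, let $s_T$ be their sum. Start from $T=\emptyset$, and make either of these moves while one is available:

- Add $\psi\notin T$ if $\langle\psi,r-bs_T\rangle>\theta+b$.
- Remove $\psi\in T$ if $\langle\psi,r-bs_T\rangle<\theta-b$.

Each move raises $\langle r,s_T\rangle-\frac b2\|s_T\|^2-\theta|T|$ by at least $b/2$. This quantity never exceeds $\|r\|^2/(2b)$, so the search ends within $\|r\|^2/b^2=o_P(N)$ moves.

*Accuracy of the search.* Let $s^*=\sum_{u<|A_k|\le\bar t}\psi_k$. Let $T^*$ contain those terms of this sum that are regular and whose index occurs only once in the signal. By (6), $\|s^*-s_{T^*}\|^2=o_P(K)$. Put
$$\zeta=z-bs^*,\qquad e'=e+b(s^*-s_{T^*}),\qquad\Delta=s_T-s_{T^*}.$$
Then $r-bs_T=\zeta+e'-b\Delta$ and $\|e'\|=o_P(b\sqrt K)$. Define, summing over regular signed atoms,
$$V=\sum_{\psi\notin T^*}(\langle\psi,\zeta\rangle-\theta+2b)_++\sum_{\psi\in T^*}(\theta+2b-\langle\psi,\zeta\rangle)_+.$$
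Adding the stopping conditions over the symmetric difference $T\triangle T^*$ gives $\langle\Delta,e'-b\Delta\rangle\ge b|T\triangle T^*|-V$. Hence
$$|T\triangle T^*|+\tfrac12\|\Delta\|^2\le\frac Vb+\frac{\|e'\|^2}{2b^2}. \tag{15}$$

To bound $V$, write $\zeta=d+\sum_kc_k\psi_k$, where $0\le c_k\le\kappa|A_k|1_{\{|A_k|\le\bar t\}}$. Define $W_i$ as in (7), with $s=\sigma^2$. There are three kinds of atoms.

1. *Atoms absent from the signal.* Condition on the magnitudes. Apply (7) and $a_+\le e^{\lambda a}/\lambda$ with $\lambda=\theta/(\sigma^2+w(t))$, noting that $\lambda\bar c\mu=O(\sqrt{\mu\Lambda})\to0$. By the strict inequality in (14), there is $\delta>0$ such that their conditional expected contribution is at most $Me^{-(1+\delta)\Lambda}=o(K)$, with probability tending to one.

2. *Atoms occurring once.* The two signs of atom $i_k$ contribute at most $2|W_{i_k}|+3b\,1_{\{||A_k|-u|\le3b/\kappa\}}$. Since $\mathbf EW_{i_k}^2\le\sigma^2+\bar v$ and $A$ is atomless, the total is $o_P(bK)$.

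3. *Repeated atoms.* Besides terms $2|W_{i_k}|$, these contribute at most twice the sum of their $c_k$. That sum has expectation at most $\kappa K^2/M=o(K)$.

Thus $V=o_P(bK)$. By (15), $|T\triangle T^*|=o_P(K)$ and $\|s_T-s^*\|=o_P(\sqrt K)$.

*Recovering the magnitudes.* Run the search at each point of a grid $t'=u_0<\dots<u_n<t$, obtaining $T_0,\dots,T_n$. Add to $\tilde x$ the vector
$$\kappa\Bigl(u_0s_{T_0}+\sum_{j\ge1}(u_j-u_{j-1})s_{T_j}\Bigr).$$
Up to $o_P(\sqrt N)$, this is the sum of the terms with $t'<|A_k|\le t$, with magnitudes rounded down to the grid. Refining and extending the grid slowly enough with $N$ proves (14).

*Conclusion.* The same diagonal argument shows that a decreasing limit of reachable values is reachable. Suppose $G(t)>\sigma^2$. The least reachable value in $[t,\infty]$ must be $t$, since otherwise (14) and the monotonicity of $G$ would give a smaller one. Taking a decreasing limit and using noncriticality, every $t\ge t_*$ is reachable. This proves (b).

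For (c), replace $\tilde x$ by zero whenever $\|\tilde x\|>2\sqrt N$. Uniform integrability then gives $\mathbf E\|\tilde x-x_{>t}\|^2=o(N)$.

If $\hat R>Rq_0$, use $t=t_0$ and run $L-Kq_0-o(K)$ steps of matching pursuit on $y-\tilde x$. Choose the slack so that at most $L$ atoms are used with probability tending to one. Theorem 3.1 applies as in Step 1.

If $\hat R=Rq_0$, return $\tilde x$ for thresholds with $q(t)<q_0$, letting $q(t)$ increase slowly to $q_0$.

In either case, return zero if more than $L$ atoms were used. Then $\mathbf E\|y-\hat x\|^2\le ND_0+o(N)$, and Theorem 3.2 applies. ∎

### A.6. Proof of Proposition 3.5

We use a truncation of DeVore's construction [20]. For primes $p\to\infty$, let $n=\lceil c^{-1}\log p\rceil$, and index coordinates by $\{1,\dots,n\}\times\mathbb F_p$. The atoms are the normalized indicators of the lines $\{(j,a+bj):1\le j\le n\}$, for $a,b\in\mathbb F_p$. Each line meets $n(p-1)$ others, each in one point. So
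$$N=np,\qquad M=p^2,\qquad\mu\Lambda=\Lambda/n\to c,\qquad\bar v=1+(n-1)/p\to1.$$
Put $I_N(\gamma)=I(x;y)/N$ and $\gamma_c=e^{2R}-1$.

The coordinates of $x$ have a common law of variance one. It converges to a compound Poisson law with rate $\nu=R/c$ and jumps $A/\sqrt\nu$. This limit has positive fourth cumulant, so it remains non-Gaussian after Gaussian noise is added. Subadditivity of entropy and lower semicontinuity of relative entropy give some $\delta\in(0,\gamma_c)$ with
$$\limsup I_N(\gamma_c)\le\tfrac12\log(1+\gamma_c)-\delta=R-\delta.$$

Next let $s=1/(2\gamma_c)$ and $B=\operatorname{ess\,sup}|A|$. In the proof of Lemma A.2, the factor $\cosh(\lambda\bar c\mu)$ is now asymptotically at most $\chi=\cosh(cB^2/(Rs))$. Taking $\lambda=\theta/(\chi\tau_k^2)$ there yields
$$\liminf I_N(2\gamma_c)\ge\mathbf E\min\Bigl\{R,\frac{A^2}{2\chi(s+w(|A|))}\Bigr\}.$$
Here $A^2=2R(2s+w(|A|))$ almost surely. The right side therefore equals $R$ once $c$ is so small that $\chi\le(2s+1)/(s+1)$.

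Let $\mathrm{mmse}_N(\gamma)\le1$ be the per-component minimum MSE. It is nonincreasing in $\gamma$, and $I_N'=\mathrm{mmse}_N/2$ [21]. Integrating over $[\gamma_c,2\gamma_c]$ gives
$$\delta-o(1)\le\frac\delta2+\frac{\gamma_c}2\,\mathrm{mmse}_N(\gamma_c+\delta).$$
Hence $\liminf\mathrm{mmse}_N(\gamma_c+\delta)\ge\delta/\gamma_c>0$. ∎
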